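# Robust Online Control by Normalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unknown, fully actuated linear system whose model error can grow with the state. Chen, Ghai, Hazan and Megretski proved that an efficient controller can tolerate model error of gain $1/(12\sqrt d)$ in dimension $d$ while keeping the closed-loop $\ell_2$-gain singly exponential in $d$, up to a logarithm in the exponent. Their proof identifies both system matrices using growing probes and then certifies a stabilizing feedback.

We give a shorter proof in which nothing is identified. The controller acts on a ridge regression estimate, with each sample divided by the norm of the trajectory so far. The standard determinant inequality for least squares then bounds the growth of the trajectory directly. The argument tolerates model error of any gain below $1$, in every dimension, and this threshold is optimal.

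## 1. Introduction

An adaptive controller pays for its ignorance of the system with a large transient. If the linear model is also inexact, the small gain theorem guarantees stability only for model errors inversely proportional to that transient. Chen et al. (2022) showed that fully actuated systems admit an efficient controller whose **robustness**, the size of the model error it tolerates, does not depend on the size of the unknown matrices.

Most of their proof is devoted to estimating these matrices accurately. We show that this step can be dropped. If the controller steers its own prediction of the next state close to zero, then the next state is essentially a prediction error. Least squares bounds weighted prediction errors even when its parameter estimate is poor.

### 1.1 Our contributions

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t+f_t, \tag{1}$$
with unknown $A,B\in\mathbb R^{d\times d}$, control $u_t$, an arbitrary disturbance $f_t$, and a model error satisfying $\|w_{1:t}\|\le h\|x_{1:t}\|$. The $\ell_2$-gain of a controller is the supremum of $\|x_{1:T}\|/\|f_{0:T-1}\|$ over horizons, disturbances and model errors.

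Let $M$ bound the norms of $A$ and $B$, and let $L$ bound the singular values of $B$ from below. The main theorem of Chen et al. (2022) gives an efficient controller with $\ell_2$-gain $(Md/L)^{O(d)}$ for $h\le 1/(12\sqrt d)$. We ask:

> *Does this guarantee require identifying the system?*

It does not.

- We prove the guarantee for a controller with a single feedback rule and a single restart test. The original analysis uses seven lemmas, including three inductions, to handle two exploration stages and a stabilization stage. These are replaced by a summation by parts, a least squares inequality, and one lemma combining them.
- The same proof gives $\ell_2$-gain $(Md/L)^{O(d)}$ for every fixed $h<1$. Thus dimension-free robustness can be attained efficiently, which Chen et al. left open. The constant in our exponent is larger than theirs.

The original theorem is worded for a specific probing algorithm. To cover that wording too, App. C gives a short proof for that algorithm. Our main argument does not use it.

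### 1.2 Related work

**Control with Model Misspecification.** The closest work is Chen et al. (2022). We take from it the restart rule and the argument of Lemma 5. Switching when a gain test fails goes back at least to Cusumano and Poolla (1988). Chen et al. also analyze unnormalized least squares for $d=1$, $B=1$ and $h<1/2$. They point out that their argument needs strong convexity, which is lost in higher dimensions. We avoid this obstacle by never bounding the parameter error.

**Adaptive Control.** Our controller is a variant of the self-tuning regulator of Åström and Wittenmark (1973), and its ingredients are classical. Signal normalization as a defense against unmodeled dynamics was developed by Egardt (1979) and Praly (1983, 1984); see also Praly et al. (1989). Bounding the input through the output is the minimum-phase argument used by Goodwin et al. (1980). Determinant ratios, and small perturbations that keep the estimated input matrix invertible, are familiar from the stochastic theory (Guo and Chen, 1991). Our contribution is to combine these tools into an explicit worst-case gain bound for all $h<1$.

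**Online Regression.** Lemma 3 is standard; see Lai and Wei (1982) and Azoury and Warmuth (2001). We include its proof.

**Worst-Case Adaptive Control.** Ho and Doyle (2020) stabilize fully actuated systems without a model under bounded disturbances. Rantzer (2025) solves a minimax dual control problem for a class of fully actuated systems. Ho (2026) shows that certainty equivalence without probing is optimal for a scalar peak criterion.

### 1.3 Structure of the paper

Sec. 2 fixes the setting, Sec. 3 gives the controller and the theorem, and Sec. 4 states the lemmas. App. A contains the complete proof, App. B shows that $h<1$ is necessary, and App. C treats the original algorithm.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector $x_{s:t}$ stacks $x_s,\dots,x_t$. Logarithms are natural. We fix a horizon $T$ and set
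$$X_t=\|x_{1:t}\|,\qquad F=\|f_{0:T-1}\|,\qquad z_t=w_t+f_t .$$
As in the explicit bounds of Chen et al., $(Md/L)^{O(d)}$ allows an absolute constant in the base. The assumptions are theirs.

**Assumption 1.** We have $x_0=u_0=w_0=0$, and $\|w_{1:t}\|\le hX_t$ for all $t$.

**Assumption 2.** For known $M\ge 1$ and $0<L\le1$, we have $\|A\|,\|B\|\le M$ and $\sigma_{\min}(B)>L$.

## 3. Main Algorithm and Results

The controller works in epochs. An epoch that starts at time $s$ has *level* $q=X_s$, and it lasts as long as $X_t\le\alpha q$. Within the epoch, the controller forms the normalized samples
$$\phi_i=\frac1{X_i}\begin{pmatrix}x_i\\u_i\end{pmatrix},\qquad y_i=\frac{x_{i+1}}{X_i},$$
and minimizes the ridge loss
$$\mathcal L_t(\Theta)=M^{-2}\|\Theta\|_F^2+\sum_{i=s}^{t-1}\|y_i-\Theta\phi_i\|^2,\qquad \Theta\in\mathbb R^{d\times 2d}.$$
It then raises the singular values of the estimated input matrix by $\delta$, and cancels the next state of the resulting model.

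**Theorem 1.** *For every $0\le h<1$ there are $\delta,\alpha$, depending only on $h,M,L,d$, such that Alg. 1 has*
$$\ell_2\text{-gain}\ \le\ \left(\frac{720\,M^3d}{(1-h)^2L}\right)^{96d/(1-h)} .$$
*In particular, the parameters for $h=1/2$ give $\ell_2$-gain $(Md/L)^{O(d)}$ for all $h\le 1/2$, and hence for all $h\le 1/(12\sqrt d)$.*

> **Algorithm 1: Normalized least squares control**
>
> **Input:** $M,\delta,\alpha$. Set $q=0$, and play $u_t=0$ as long as $X_t=0$. At every later time $t$:
>
> 1. If $X_t>\alpha q$, start a new epoch by setting $s=t$ and $q=X_t$.
> 2. Compute $\hat\Theta_t=[\hat A_t\ \hat B_t]=\arg\min_\Theta\mathcal L_t(\Theta)$.
> 3. Take a singular value decomposition $\hat B_t=UDV^\top$ and play
> $$u_t=-(\hat B_t+\delta UV^\top)^{-1}\hat A_tx_t.$$

The estimate has the closed form
$$\hat\Theta_t=\Big(\sum_{i=s}^{t-1}y_i\phi_i^\top\Big)\Sigma_t^{-1},\qquad \Sigma_t=M^{-2}I+\sum_{i=s}^{t-1}\phi_i\phi_i^\top .$$
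Each step therefore needs a constant number of standard operations on matrices of size at most $2d$.

The matrix inverted in step 3 is $U(D+\delta I)V^\top$, so
$$\|u_t\|\le\delta^{-1}\|\hat\Theta_t\|_F\|x_t\|,\qquad \|\hat A_tx_t+\hat B_tu_t\|=\delta\|u_t\| . \tag{2}$$
These are the only properties of step 3 that we use.

## 4. Analysis

The parameters are
$$\eta=\frac{1-h}{6},\qquad \delta=\frac{\eta L}{M},\qquad \rho=\frac{20M^2d}{\eta\delta},\qquad \Lambda=\frac{10d}{\eta}\log\rho,\qquad \alpha=e^{(\Lambda-1)/2}. \tag{3}$$
Thus $\log X_t^2$ may grow by $\Lambda-1$ during an epoch. We show that it cannot grow by more once the level is large compared with $F$.

**Epoch notation.** For an epoch starting at $s$, let
$$J_t=\min_\Theta\mathcal L_t(\Theta),\qquad \nu_t=y_t-\hat\Theta_t\phi_t,\qquad r_t=1+\phi_t^\top\Sigma_t^{-1}\phi_t\ge 1 .$$
If $n<T$ belongs to this epoch, then $\mathcal L_{n+1}$, $J_{n+1}$ and $\Sigma_{n+1}$ are defined with the same $s$, whether or not a restart occurs at $n+1$.

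**Normalizing the error (see App. A.1).** After normalization, the energy of the model error is controlled by the growth of $\log X_t^2$.

**Lemma 2.** *If $X_s>0$ and $\|v_{s:t}\|\le cX_t$ for $s\le t\le n$, then*
$$\sum_{t=s}^n\frac{\|v_t\|^2}{X_t^2}\le c^2\Big(1+\log\frac{X_n^2}{X_s^2}\Big).$$

**Predicting the next state (see App. A.2).** A large prediction error forces an increase in either the loss or the determinant.

**Lemma 3.** *If $n<T$ belongs to the epoch starting at $s$, then*
$$\sum_{t=s}^n\frac{\|\nu_t\|^2}{r_t}\le J_{n+1},\qquad \prod_{t=s}^n r_t=\det\Big(I+M^2\sum_{t=s}^n\phi_t\phi_t^\top\Big).$$

**Bounding the growth (see App. A.3).** The link between regression and control is the inequality
$$\log\frac{X_{t+1}^2}{X_t^2}=\log\big(1+\|y_t\|^2\big)\le\log\big(r_t+\|y_t\|^2\big)\le\frac{\|y_t\|^2}{r_t}+\log r_t. \tag{4}$$
Since $y_t$ is close to $\nu_t$, the first terms on the right sum to at most $(1-\eta)\Lambda$. The second terms sum to a log-determinant, which is only logarithmic in $\Lambda$. For our choice of $\Lambda$, the total is too small to trigger a restart.

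**Lemma 4.** *In Alg. 1 with parameters (3), an epoch of level $q\ge F/\eta$ is the last epoch.*

**Handling the unknown disturbance size (see App. A.4).** It remains to bound the level of the last epoch. This step applies to any controller that plays $0$ while $X_t=0$ and divides the remaining times into epochs. As before, the level of an epoch is the value of $X_t$ at its start.

**Lemma 5.** *Let $h\le1$, $c\ge1$ and $\beta\ge\alpha\ge1$. Suppose that*

1. *$X_t\le\alpha q$ and $\|u_t\|\le\beta q$ throughout every epoch, where $q$ is its level;*
2. *an epoch of level $q\ge cF$ is the last epoch.*

*Then $X_T\le 5cM\alpha\beta F$.*

Theorem 1 follows from Lemmas 4 and 5.

## 5. Conclusions

For fully actuated systems, normalized least squares with restarts attains the optimal robustness threshold with $\ell_2$-gain $(Md/L)^{O(d)}$ for each fixed $h<1$. The proof needs neither an accurate estimate nor a stabilizing feedback matrix.

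We have not optimized the exponent. Extending the argument to underactuated systems would need a further idea, because there the predicted state cannot in general be cancelled in one step.

## Appendix A. Full Analysis

### A.1 Normalization

*Proof of Lemma 2.* Summation by parts gives
$$\sum_{t=s}^n\frac{\|v_t\|^2}{X_t^2}=\frac{\|v_{s:n}\|^2}{X_n^2}+\sum_{t=s}^{n-1}\|v_{s:t}\|^2\Big(\frac1{X_t^2}-\frac1{X_{t+1}^2}\Big)\le c^2+c^2\sum_{t=s}^{n-1}\Big(1-\frac{X_t^2}{X_{t+1}^2}\Big).$$
Apply $1-a\le\log(1/a)$ and telescope. ∎

### A.2 Least squares

*Proof of Lemma 3.* Write the minimizer of $\mathcal L_{t+1}$ as $\hat\Theta_t+E$. Expanding the quadratic $\mathcal L_t$ around its minimizer gives
$$J_{t+1}-J_t=\|E\Sigma_t^{1/2}\|_F^2+\|\nu_t-E\phi_t\|^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\nu_t\|\le\|\nu_t-E\phi_t\|+\|E\Sigma_t^{1/2}\|_F\,\|\Sigma_t^{-1/2}\phi_t\|\le\sqrt{(J_{t+1}-J_t)\,r_t}.$$
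Square, divide by $r_t$ and sum, using $J_s=0$. The second claim follows from $r_t=\det\Sigma_{t+1}/\det\Sigma_t$ and $\Sigma_s=M^{-2}I$. ∎

### A.3 Growth within an epoch

*Proof of Lemma 4.* Let the epoch start at $s$, and let $n<T$ belong to it. We must show that $X_{n+1}\le\alpha q$. All sums run over $s\le t\le n$.

*The loss.* We have $\|x_{s:t}\|\le X_t$ and, since $F\le\eta X_t$,
$$\|z_{s:t}\|\le hX_t+F\le(1-5\eta)X_t.$$
As $X_n\le\alpha q$, Lemma 2 gives
$$\sum\frac{\|x_t\|^2}{X_t^2}\le\Lambda,\qquad\sum\frac{\|z_t\|^2}{X_t^2}\le(1-5\eta)^2\Lambda . \tag{5}$$
The true parameter $[A\ B]$ has residuals $z_t/X_t$ and squared Frobenius norm at most $2dM^2$. Hence
$$J_t\le J_{n+1}\le 2d+(1-5\eta)^2\Lambda\le(1-4\eta)^2\Lambda . \tag{6}$$
The last step uses $2d\le\eta\Lambda/2$ and $(1-4\eta)^2-(1-5\eta)^2=\eta(2-9\eta)\ge\eta/2$.

*The first term of (4).* Since $L\|u_t\|\le\|Bu_t\|=\|x_{t+1}-Ax_t-z_t\|$, property (2) gives
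$$\|y_t-\nu_t\|=\frac{\eta L\|u_t\|}{MX_t}\le\eta\Big(\|y_t\|+\frac{\|x_t\|}{X_t}+\frac{\|z_t\|}{X_t}\Big).$$
Therefore
$$(1-\eta)\|y_t\|\le\|\nu_t\|+\eta\frac{\|x_t\|}{X_t}+\eta\frac{\|z_t\|}{X_t}.$$
Divide by $\sqrt{r_t}\ge1$ and take $\ell_2$ norms over $t$. By Lemma 3, (5) and (6),
$$(1-\eta)\Big(\sum\frac{\|y_t\|^2}{r_t}\Big)^{1/2}\le(1-4\eta)\sqrt\Lambda+2\eta\sqrt\Lambda\le(1-\eta)^2\sqrt\Lambda .$$
In particular, $\sum\|y_t\|^2/r_t\le(1-\eta)\Lambda$.

*The second term of (4).* By (6), $\|\hat\Theta_t\|_F^2\le M^2J_t\le M^2\Lambda$. So (2) and (5) give $\sum\|\phi_t\|^2\le(1+M^2\Lambda/\delta^2)\Lambda$. Each of the $2d$ eigenvalues of the matrix in Lemma 3 is then at most
$$1+M^2\Lambda+\frac{M^4\Lambda^2}{\delta^2}\le\Big(\frac{2M^2\Lambda}{\delta}\Big)^2=(\rho\log\rho)^2\le\rho^4 .$$
Hence $\sum\log r_t\le 8d\log\rho\le\eta\Lambda-1$.

Summing (4), we conclude that
$$\log\frac{X_{n+1}^2}{q^2}\le(1-\eta)\Lambda+\eta\Lambda-1=\log\alpha^2 .\qquad∎$$

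### A.4 The $\ell_2$-gain bound

*Proof of Lemma 5.* If there is no epoch, then $X_T=0$. Otherwise let the last epoch start at $s$, so that $X_T\le\alpha X_s$. If it is also the first epoch, then $X_s=\|f_{s-1}\|\le F$. If not, time $s-1$ lies in an epoch of level $q<cF$, and (1) gives
$$X_s\le X_{s-1}+\|x_s\|\le(1+M+h)\alpha q+M\beta q+F\le5cM\beta F .\qquad∎$$

*Proof of Theorem 1.* In any epoch, comparison with $\Theta=0$ gives
$$M^{-2}\|\hat\Theta_t\|_F^2\le\mathcal L_t(0)\le X_t^2/q^2\le\alpha^2.$$
By (2), $\|u_t\|\le\beta q$ with $\beta=M\alpha^2/\delta$. By Lemma 4, we may apply Lemma 5 with $c=1/\eta$. The gain is thus at most
$$\frac{5M^2\alpha^3}{\eta\delta}\le\rho\,\alpha^3\le\rho^{1+15d/\eta}\le\rho^{16d/\eta}.$$
Substituting (3) gives the stated bound. ∎

## Appendix B. Limits on Robustness

For $h\ge1$, no deterministic controller has finite gain, even if it knows $A$ and $B$. Take $f_0\ne0$ and $f_t=0$ for $t\ge1$. Let $w_t=\pm x_t$, with the sign chosen so that $\langle w_t,Ax_t+Bu_t\rangle\ge0$. This is a function of $x_{1:t}$ and satisfies Assumption 1. It forces $\|x_{t+1}\|\ge\|x_t\|$, so $X_T\ge\sqrt T\,F$.

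## Appendix C. The Chen–Ghai–Hazan–Megretski Algorithm

Here we prove the original bound for the original controller. The argument condenses the outline of Chen et al. (2022) and uses only Lemma 5.

Their controller plays $0$ while $X_t=0$. In an epoch with start $s$ and level $q=X_s$, put
$$\lambda_i=\frac M\varepsilon\Big(\frac{16M^2}\varepsilon\Big)^iq,\qquad q'=\Big(\frac{16M^2}\varepsilon\Big)^dq,\qquad \xi_i=\frac{M^2}\varepsilon\Big(\frac{64M^3}\varepsilon\Big)^iq'.$$
With $e_1,\dots,e_d$ the standard basis, the epoch has three stages.

1. For $0\le i<d$, play $\lambda_ie_{i+1}$ at time $t=s+i$, and set $\hat Be_{i+1}=x_{t+1}/\lambda_i$.
2. For $0\le i<d$, play $\xi_i\hat B^{-1}e_{i+1}$ at time $t=s+d+2i$ and $0$ at time $t+1$, and set $\hat Ae_{i+1}=x_{t+2}/\xi_i$.
3. From time $s+3d$ on, play $-Kx_t$, where $K=\hat B^{-1}\hat A$.

A new epoch starts as soon as $X_t>\alpha q$, or stage 1 ends with $\sigma_{\min}(\hat B)<L/2$, or stage 2 ends with $\|\hat A\|>2M$.

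**Theorem 6** (Chen et al., 2022, Theorem 1). *Let $h\le1/(12\sqrt d)$, $\varepsilon=L/(150Md)$, $R=(4M)^{5d}\varepsilon^{-2d}$ and $\alpha=5R$. Then this controller has $\ell_2$-gain at most $20M^2\alpha^2/L=(Md/L)^{O(d)}$.*

*Proof.* We have $\lambda_i,\xi_i\le Rq$ for $i<d$. The restart tests therefore give condition 1 of Lemma 5 with $\beta=4M\alpha/L$.

It remains to check condition 2 with $c=1$. We follow an epoch with $q\ge F$ in time order and show that it passes every test. By (1),
$$\|x_{t+1}-Bu_t\|\le3MX_t,\qquad X_{t+1}\le4MX_t+\|Bu_t\| . \tag{7}$$
Put $\gamma=6\varepsilon\sqrt d/L=1/(25M\sqrt d)$, and note that $6\varepsilon\le\gamma$.

*Stage 1.* Induction using (7) gives $X_{s+i}\le\varepsilon\lambda_i/M\le q'$ for $0\le i\le d$. So each column of $\hat B-B$ has norm at most $3\varepsilon$, and $\|\hat B-B\|\le\gamma L/2$. Hence $\sigma_{\min}(\hat B)\ge L/2$ and $\|B\hat B^{-1}-I\|\le\gamma$.

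*Stage 2.* Suppose $X_t\le\varepsilon\xi_i/M^2$ at $t=s+d+2i$, as holds for $i=0$. Then (7) gives
$$\|x_{t+1}-\xi_ie_{i+1}\|\le2\gamma\xi_i,\qquad X_{t+1}\le2\xi_i,\qquad X_{t+2}\le8M\xi_i\le\varepsilon\xi_{i+1}/M^2 .$$
The hypothesis thus propagates, and $X_{s+3d}\le\varepsilon\xi_d/M^2=Rq$.

Also $x_{t+2}=Ax_{t+1}+z_{t+1}$ with $\|z_{t+1}\|\le(2h+\varepsilon)\xi_i$. So each column of $\hat A-A$ has norm at most $3M\gamma+2h$. It follows that
$$\|\hat A-A\|\le\tfrac3{25}+\tfrac16<0.3,\qquad\|\hat A\|\le2M,\qquad\|A-BK\|\le0.3+2M\gamma<\tfrac12 .$$

*Stage 3.* Let $n\ge s+3d$ and suppose $X_n\le5Rq$. Taking $\ell_2$ norms in $x_{t+1}=(A-BK)x_t+z_t$ over $s+3d\le t\le n$ gives
$$X_{n+1}\le Rq+\big(\tfrac12+h\big)X_n+F\le\big(2+\tfrac{35}{12}\big)Rq\le\alpha q .$$
So the epoch is the last one, and Lemma 5 gives the bound. ∎
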